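\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textit{Proof} }
\newcommand{\eop}{\hspace*{\fill}$\Box$\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\title{Detection of asymmetry in unlabelled cell lineage data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymmetry of cell division is investigated from replicated genealogical trees when no marker tells two sister cells apart. The trait follows a bifurcating autoregressive process and missing cells are described by a Galton--Watson process. Under the alternative, a small proportion $r$ of the variance between sisters comes from a random division programme shared by all the trees. A sharp phase transition is established. For complete trees and a Gaussian programme, it occurs at $\pi/(2r^2)$ generations. Above this depth, two trees are enough to detect the programme with a distribution-free test, and their cells can be matched. At any fixed fraction of this depth, of the order of $1/r$ trees are necessary and sufficient. The critical depth is also computed for bounded programmes and in the presence of missing data. For a Gaussian programme, it becomes infinite when the loss rate reaches $(1+\sqrt2)r^2/2$.
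\end{abstract}

\section{Introduction}
\label{s:intro}
Time-lapse microscopy records a trait, such as the growth rate, for the descendants of a founder cell, together with their genealogy. The standard model for these data is the bifurcating autoregressive (BAR) process of \citet{CoSt86}, in which two sisters play the same role. After \citet{SMT05} reported a systematic difference between sisters in Escherichia coli, \citet{Guy07} gave each sister its own coefficients and derived symmetry tests. The inference was extended by \citet{BSG09}, and adapted to incomplete genealogies by \citet{DM10} and \citet{SGM11}. Then \citet{SGM14} pooled replicated incomplete trees, and reached a clear conclusion on data for which single trees had been inconclusive; see also \citet{DSKR18}.

These procedures rest on two features of the E. coli problem: the old pole says which sister is which, and the same asymmetry is assumed at every division. For many cell types no such marker is recorded. A lineage is then known only up to the exchange of two sisters, with their descendants, at each division, see \citet{HSYR19}. The asymmetry may also change from one division to the next, as it does in development. What separates it from noise is then that it is reproduced in other colonies. But two trees with $n$ generations can be superimposed in $2^{2^n-1}$ ways, so it is not clear when replication reveals anything.

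We answer this question when a small proportion $r$ of the variance between sisters is due to a random programme common to the $m$ trees. Each tree taken alone is then exactly a symmetric BAR process, so that the joint use of several trees is the only source of evidence. Let $q$ be the probability of losing a cell. For a Gaussian programme, our results as $r\to0$ are the following.
\begin{itemize}
\item There is a critical depth $t_c/r^2$, where $t_c$ is an explicit function of $q/r^2$, equal to $\pi/2$ for complete trees. With labels, about $2\log_2(1/r)$ generations would be enough.
\item If $nr^2\to t>t_c$, two trees suffice. If $0<t<t_c$, no test does better than chance with $o(1/r)$ trees, whereas a consistent test exists as soon as $mr\to\infty$.
\item If $q/r^2$ stays above a constant larger than $(1+\sqrt2)/2$, then $o(1/r)$ trees reveal nothing, however deep they are.
\item The same critical depth determines which cells of two trees can be matched.
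\end{itemize}

The closest earlier results come from graph alignment. \citet{GML21} studied the likelihood ratio of two correlated unlabelled Poisson Galton--Watson (GW) trees through its recursion over generations. \citet{GMS22} diagonalized it and showed that, for large mean degree, the critical squared correlation is Otter's constant; see also \citet{MM25}. Our two-tree statistic borrows from them, and from the tree counts of \citet{MWXY24}, the idea of correlating invariant polynomials. Several unlabelled networks, with no tree structure, are considered by \citet{AH25}. In our setting a cell has at most two daughters, the shapes carry no signal, and the transition takes place at vanishing correlation. It is driven by a Riccati equation of the kind that \citet{ACK17} found for the variance of a directed polymer on the diamond lattice. In contrast with the polymer, the factors of our recursion are dependent, and we need to turn the explosion of a variance into a test. To our knowledge, no detection threshold was previously known for unlabelled marked binary trees.

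Section~\ref{s:methodo} outlines the method and Section~\ref{s:model} introduces the model. The tests and the main theorems are in Section~\ref{s:inference}, and some numerical values are in Section~\ref{s:num}. The precise assumptions and all the proofs are gathered in the appendix.

\section{Methodology}
\label{s:methodo}
This section is an informal outline. The likelihood ratio of $m$ unlabelled trees is obtained from that of their subtrees by averaging over the unknown exchanges at the roots. Decompose it into orthogonal components indexed by sets of trees. To first order, one more generation multiplies the variance of a component that involves $i$ trees by $2^{2-i}$. Components with three or more trees are damped, which reduces the problem to pairs.

For pairs the factor equals one, so that small corrections accumulate. The variance $u$ of the likelihood ratio of two trees changes in four ways at each generation. For a Gaussian programme, the size of the difference between the two daughters of the root adds $r^4$. Its sign, compared with the two subtrees, adds $r^2u$. The simultaneous resemblance of both subtrees adds $u^2/2$, and lost cells remove $2qu$. On the time scale $r^{-2}$, this gives a differential equation for $u/r^2$ that may explode in finite time.

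A large variance does not by itself provide a test, since it may come from rare events. We show that, after the explosion time, polynomials of very low degree already carry a large variance. There are so few of them that averaging over the subtrees of one generation removes their heavy tails.

\section{Model}
\label{s:model}
\subsection{Bifurcating autoregressive model}
For $1\le j\le m$, the founder of tree $j$ is $(j,1)$, and the daughters of $(j,k)$ are $(j,2k)$ and $(j,2k+1)$. The traits satisfy
\begin{equation}\label{defbar}
\left\{\begin{array}{lcl}
X_{(j,2k)}&=&a+bX_{(j,k)}+W_{(j,k)}+\sigma x_{(j,k)},\\
X_{(j,2k+1)}&=&a+bX_{(j,k)}+W_{(j,k)}-\sigma x_{(j,k)},
\end{array}\right.
\end{equation}
where $a,b$ are real, $\sigma>0$, and $W_{(j,k)}$ is the part of the noise common to both sisters. We call $x_{(j,k)}=(X_{(j,2k)}-X_{(j,2k+1)})/(2\sigma)$ the \emph{contrast} of the division. We compare two hypotheses.
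\begin{itemize}
\item $\mathbf{H_0}$: the contrasts are i.i.d., with an unspecified symmetric continuous law.
\item $\mathbf{H_1}$: $x_{(j,k)}=\sqrt r\,d_k+\sqrt{1-r}\,\eta_{(j,k)}$, where the $\eta_{(j,k)}$ are i.i.d. standard Gaussian and the \emph{programme} $(d_k)$ is common to all the trees.
\end{itemize}
Thus $\mathbf{H_0}$ is a symmetric BAR model, while under $\mathbf{H_1}$ the daughters of cell $k$ have intercepts $a\pm\sigma\sqrt r\,d_k$ in every tree. The $d_k$ are unobserved and i.i.d., with a symmetric law $\nu$ of variance one. Set
$$\kappa=\tfrac12\Var(d_1^2),$$
so that $\kappa=1$ for a Gaussian programme.

\subsection{Observation process}
Let $\delta_{(j,k)}$ be the indicator that cell $(j,k)$ is observed. Founders are observed and the descendants of a missing cell are missing. For an observed cell, the pair $(\delta_{(j,2k)},\delta_{(j,2k+1)})$ equals $(l_0,l_1)$ with probability $p(l_0,l_1)$, independently from cell to cell. Losses are blind to the labels, that is $p(1,0)=p(0,1)$. We write
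$$p=p(1,1)+p(1,0),\qquad q=1-p,\qquad p_2=p(1,1)\ge1-2q.$$
A division is \emph{complete} if both daughters are observed.

The data consist of the $m$ observed trees up to generation $n$, with their traits but \emph{without the labels $k$}. Equivalently, at each division of each tree a fair coin decides whether the two sisters are exchanged, along with their descendants. Such an exchange reverses the sign of the contrast.

Let $\dP$ be the law of the data under $\mathbf{H_1}$, averaged over the programme. Let $\dQ$ be the law obtained when each tree receives its own independent programme. It belongs to $\mathbf{H_0}$ and is the product of the marginals of $\dP$. In particular $\dP=\dQ$ if $m=1$. One also has $\dP=\dQ$ if $\kappa=0$, because all the programmes then differ only by exchanges. Hence a constant difference of intercepts cannot be told from noise without a marker, and we assume $\kappa>0$.

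\section{Inference}
\label{s:inference}
All limits are taken as $r\to0$, with $n\to\infty$, $nr^2\to t\in[0,\infty]$ and $q/r^2\to\gamma\in[0,\infty)$. Set
\begin{equation}\label{deftc}
f(w)=\kappa^2+(1-2\gamma)w+\frac{w^2}2,\qquad
\gamma_c=\frac{1+\sqrt2\,\kappa}2,\qquad
t_c=\int_0^\infty\frac{dw}{f(w)}\quad\text{if }\gamma<\gamma_c,
\end{equation}
and $t_c=\infty$ if $\gamma\ge\gamma_c$. Thus $t_c$ is the explosion time of the solution of $w'=f(w)$, $w(0)=0$.

\subsection{Scores and motifs}
\label{ss:motifs}
Fix an integer $B\ge2$. Let $0=c_0<c_1<\dots<c_B=\infty$ be such that $c_i$ is a quantile of order $i/B$ of the absolute value of a contrast. The \emph{class} of a contrast $x$ is $i\,\mathrm{sign}(x)$ if $c_{i-1}<|x|\le c_i$. It is uniform on $2B$ values. In the tests, the $c_i$ are replaced by the empirical quantiles computed from the complete divisions of the mothers of generation $n-1$, so that $\sigma$ is not needed.

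Let $Z$ be standard Gaussian, classified with its own quantiles. The \emph{scores} $\phi_1(x)$ and $\phi_2(x)$ are the conditional expectations of $Z$ and of $Z^2-1$ given that the class of $Z$ is that of $x$, normalized to have variance one. They are bounded, centered and orthogonal. The first is odd and the second is even.

We now define sets $\cM_h$ of \emph{motifs}. Set $\cM_0=\emptyset$. The set $\cM_{h+1}$ consists of a symbol $\bullet$, of two symbols $o^+$ and $o^-$ for each $o\in\cM_h$, and of a symbol $o\vee o'$ for each unordered pair of possibly equal elements of $\cM_h$. Note that $\cM_h\subset\cM_{h+1}$.

For a tree $y$, let $x$ be the contrast at the root, $\delta_0,\delta_1$ the indicators of the two daughters, $\delta=\delta_0\delta_1$, and $y^0,y^1$ the two subtrees. Fix $\theta\in(0,1)$ and set $\lambda_1=\sqrt\theta\,r$ and $\lambda_2=\sqrt\theta\,\kappa r^2$. Table~\ref{tab:motifs} assigns to each motif a statistic $\Psi_o$, a size $|o|$, a weight $\lambda_o$ and a probability $P_o$. By induction, $\Psi_o$ is unchanged by any exchange of sisters, so it can be computed on unlabelled data.

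\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\hline
motif&statistic&size&weight&probability\\
\hline
$\bullet$&$\delta\phi_2(x)$&$1$&$\lambda_2$&$p_2$\\
$o^+$&$(\delta_0\Psi_o(y^0)+\delta_1\Psi_o(y^1))/\sqrt2$&$|o|$&$\lambda_o$&$pP_o$\\
$o^-$&$\delta\phi_1(x)(\Psi_o(y^0)-\Psi_o(y^1))/\sqrt2$&$|o|+1$&$\lambda_1\lambda_o$&$p_2P_o$\\
$o\vee o$&$\delta\Psi_o(y^0)\Psi_o(y^1)$&$2|o|$&$\lambda_o^2$&$p_2P_o^2$\\
$o\vee o'$&$\delta(\Psi_o(y^0)\Psi_{o'}(y^1)+\Psi_{o'}(y^0)\Psi_o(y^1))/\sqrt2$&$|o|+|o'|$&$\lambda_o\lambda_{o'}$&$p_2P_oP_{o'}$\\
\hline
\end{tabular}
\caption{Recursive definition of the motifs. In the last line $o\ne o'$.}
\label{tab:motifs}
\end{table}

Let $o^{(g)}$ be the result of $g$ applications of $+$ to $o$. Let $\wh P_o(y)$ be the mean of $\Psi_o(y)^2$ when the shape of $y$ is fixed and the classes are drawn independently and uniformly.

\subsection{Symmetry tests}
Denote the observed trees by $Y_1,\dots,Y_m$. The \emph{two-tree test} is designed for $t>t_c$. If $t=\infty$, first cut the trees so that $t_c<t<\infty$. Set
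$$g=\lceil1/r\rceil,\qquad K=\lceil\log^2(1/r)\rceil,\qquad\cM=\{o\in\cM_{n-2g}:|o|\le K\},$$
$$S=\sum_{o\in\cM}\lambda_o\Psi_{o^{(g)}}(Y_1)\Psi_{o^{(g)}}(Y_2),\qquad
V=\sum_{o\in\cM}\lambda_o^2\wh P_{o^{(g)}}(Y_1)\wh P_{o^{(g)}}(Y_2).$$
The test rejects $\mathbf{H_0}$ if $S>r^{-1/4}\sqrt V$.

For the \emph{many-tree test}, first discard generations and trees so that $n$ and $m$ are replaced by $n\wedge\lfloor r^{-2}\rfloor$ and $m\wedge\lfloor r^{-2}\rfloor$. Set
$$J=mr^2\sqrt n,\qquad S'=\sum_{0\le g<n/2}\ \sum_{j\ne l}\Psi_{\bullet^{(g)}}(Y_j)\Psi_{\bullet^{(g)}}(Y_l).$$
The test rejects $\mathbf{H_0}$ if $S'>m\sqrt{nJ}$. Neither test requires $a$, $b$, $\sigma$ or the law of the noise.

\subsection{Detection and matching thresholds}
We call a test \emph{consistent} if its level tends to $0$ uniformly over $\mathbf{H_0}$ and its power under $\dP$ tends to $1$. Assumptions (H.1) to (H.4) are listed in Appendix~\ref{s:apxA}.

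\begin{theorem}\label{th:low}
Assume \emph{(H.1-4)}, with $t>0$ if $\nu$ is Gaussian. Suppose that $t<t_c$ or $\gamma>\gamma_c$, and that
$$mr^2\sqrt{n\wedge r^{-2}}\longrightarrow0.$$
Then $\|\dP-\dQ\|_{TV}\to0$. Thus the power of any test exceeds its level by at most $o(1)$, even if all the parameters are known.
\end{theorem}

\begin{theorem}\label{th:up}
Assume \emph{(H.1-4)}.
\begin{enumerate}
\item[(i)] If $t>t_c$, the two-tree test is consistent for $\theta$ close enough to $1$ and $B$ large enough.
\item[(ii)] If $mr^2\sqrt{n\wedge r^{-2}}\to\infty$, the many-tree test is consistent for $B$ large enough.
\end{enumerate}
\end{theorem}

When $\gamma<\gamma_c$, the number of trees required thus decreases like $r^{-2}n^{-1/2}$ up to the critical depth, where it falls from the order of $1/r$ to two. When $\gamma>\gamma_c$, it never falls below the order of $1/r$.

The next result concerns the hidden labels. The \emph{height} of a cell of generation $g$ is $n-g$.

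\begin{theorem}\label{th:match}
Assume \emph{(H.1-4)} and $\mathbf{H_1}$ with known parameters, $m=2$, $\gamma<\gamma_c$ and $t<\infty$. Let $\epsilon>0$.
\begin{enumerate}
\item[(i)] There is a rule that selects pairs of cells, one in each tree, with the following properties. With probability tending to one, the two cells of every selected pair have the same label. Uniformly over the labels $k$ of height at least $(t_c+\epsilon)/r^2$, given that $(1,k)$ and $(2,k)$ are observed, this pair is selected with probability tending to one.
\item[(ii)] Let $k$ have height between $1$ and $(t_c-\epsilon)/r^2$, and condition on its division being complete in both trees. No rule matches its daughters correctly with probability more than $1/2+o(1)$, even if the labels of all the cells other than the strict descendants of $k$ are revealed.
\end{enumerate}
\end{theorem}

The three theorems are proved in Appendices~\ref{s:apxB}, \ref{s:apxC} and \ref{s:apxD} respectively.

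\section{Numerical illustration}
\label{s:num}
For $\kappa=1$, the integral in Eq.~(\ref{deftc}) equals $\sqrt2\,\varphi/\sin\varphi$, where $\varphi\in(0,\pi)$ and $\cos\varphi=(1-2\gamma)/\sqrt2$. Table~\ref{tab:tc} shows how missing data delay the transition.

\begin{table}[ht]
\centering
\begin{tabular}{cccccccc}
\hline
$\gamma$&$0$&$0.25$&$0.5$&$0.75$&$1$&$1.2$&$\ge(1+\sqrt2)/2$\\
$t_c$&$\pi/2$&$1.83$&$\pi/\sqrt2$&$2.92$&$3\pi/2$&$30.0$&$\infty$\\
\hline
\end{tabular}
\caption{Critical value of $nr^2$ for a Gaussian programme.}
\label{tab:tc}
\end{table}

The bound of Lemma~\ref{lem:pair} below is not asymptotic and applies to trees of experimental size. Take two complete trees with $n=9$, the largest depth in \citet{SMT05}, and a Gaussian programme with $r=0.3$. Nine iterations of Eq.~(\ref{recu}) bound the $\chi^2$ divergence by $0.13$. By the Cauchy--Schwarz inequality, every test of level $5\%$ then has power below $13\%$. With labels, the empirical correlation of the $511$ pairs of contrasts would be almost seven standard errors away from zero.

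\section{Conclusion}
Replicated trees can replace a marker of asymmetry, and the price of this replacement has been computed in terms of
\begin{itemize}
\item the number of generations, which must exceed $t_c/r^2$ if there are few trees,
\item the number of trees, of order $r^{-2}n^{-1/2}$ below that depth,
\item the loss rate, which must stay below $\gamma_cr^2$ for depth to compensate for few trees.
\end{itemize}
We have not treated the boundary cases where $t=t_c$ or $mr^2\sqrt{n\wedge r^{-2}}$ is of order one. For $t=0$, the lower bound is proved for bounded programmes only. Finally, power is averaged over the programme, so the tests detect most programmes but not necessarily all of them.

\appendix
\section{Technical assumptions and notation}
\label{s:apxA}
\subsection{Assumptions}
\begin{description}
\item[(H.1)] The law $\nu$ is fixed and symmetric, with variance one and $\kappa>0$. It is either compactly supported or standard Gaussian.
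\item[(H.2)] Under $\mathbf{H_1}$, each of the families $(d_k)$, $(\eta_{(j,k)})$, $(W_{(j,k)})$ and $(X_{(j,1)})$ is i.i.d., and these families are independent.
\item[(H.3)] Under both hypotheses, the $m$ observation processes are independent copies of the GW process of Section~\ref{s:model}, independent of all the other variables.
\item[(H.4)] The integers $m\ge2$ and $n$ and the law $p(\cdot,\cdot)$ depend on $r$. As $r\to0$, one has $n\to\infty$, $nr^2\to t\in[0,\infty]$ and $q/r^2\to\gamma\in[0,\infty)$.
\end{description}
No stability condition on $b$ is needed. The letters $c$ and $C$ denote positive constants that do not depend on $r$, and $r$ is taken small enough whenever necessary.

\subsection{Generations and observed divisions}
Set $\dG_g=\{2^g,\dots,2^{g+1}-1\}$ and $\dT_g=\dG_0\cup\dots\cup\dG_g$. Let $N_g^j$ be the number of $k\in\dG_g$ whose division is complete in tree $j$. For $j\ne l$, let $N_g^{jl}$ be the number of those whose division is complete in both trees $j$ and $l$.

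\begin{lemma}\label{lem:GW}
Suppose that $nr^2$ is bounded and let $N$ be $N^j_g$ or $N^{jl}_g$. Uniformly in $g<n$, one has $\dE N\ge c2^g$ and $\dE|N/\dE N-1|\to0$.
\end{lemma}
\pf The labels observed in one tree, or in both, form a GW process $(Z_g)$ with offspring mean $2p$ or $2p^2$ and offspring variance $O(q)$. Hence $\dE Z_g\ge2^gp^{2n}\ge c2^g$ and $\Var(Z_g/\dE Z_g)=O(q)$. Moreover $Z_g-N$ is nonnegative, with mean at most $4q\,\dE Z_g$.\eop

\section{Convergence of the likelihood ratio}
\label{s:apxB}
\subsection{Preliminary results: a single division}
Let $\mu$ be the law of a contrast under $\mathbf{H_1}$, and let $\rho_d$ be the density of $\cN(\sqrt r\,d,1-r)$ with respect to $\mu$. Write $\rho_d=1+\rho^+_d+\rho^-_d$, where $\rho_d^+$ is even and $\rho_d^-$ is odd. Let $d,d'$ be independent with law $\nu$, and set
$$\Gamma_\pm=\int\rho_d^\pm\rho_{d'}^\pm\,d\mu,\qquad\alpha=\dE\Gamma_+^2,\qquad\beta=\dE\Gamma_-^2.$$
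As $\dE\rho_d=1$ and $\rho^\pm_{-d}=\pm\rho^\pm_d$, the variables $\Gamma_+$, $\Gamma_-$ and $\Gamma_+\Gamma_-$ are centered.

The $m$ contrasts of one division have density $\ell(x_1,\dots,x_m)=\dE\prod_j\rho_d(x_j)$ with respect to $\mu^{\otimes m}$. For $I\subset\{1,\dots,m\}$, let $x^I$ be obtained from $x$ by changing the signs of the coordinates outside $I$. Set
\begin{equation}\label{defcI}
c_I=\int\ell(x)\ell(x^I)\,d\mu^{\otimes m}=\dE\big[(1+\Gamma_++\Gamma_-)^{|I|}(1+\Gamma_+-\Gamma_-)^{m-|I|}\big]
\end{equation}
and $\zeta_m=2^{-m}\sum_I|c_I-1|$. For $m=2$, one has $c_I=1+\alpha-\beta$ if $|I|=1$, and $c_I=1+\alpha+\beta$ otherwise.

\begin{lemma}\label{lem:local}
One has $\alpha\sim\kappa^2r^4$ and $\beta\sim r^2$. Moreover $\zeta_m\to0$ if $\nu$ is compactly supported and $mr^2\to0$, or if $\nu$ is Gaussian and $mr\to0$.
\end{lemma}
\pf By Jensen's inequality, $2^{-m}\sum_Ic_I=\dE(1+\Gamma_+)^m\ge1$.

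Let $\nu$ be compactly supported, and set $s=\sqrt{r/(1-r)}$. Given $d$, the variable $z=x/\sqrt{1-r}$ has density $\exp(sdz-s^2d^2/2)$ with respect to $\cN(0,1)$. Uniformly in $d$, the odd and even parts of this density are
$$sdz+O(s^3e^{C|z|})\qquad\text{and}\qquad1+\tfrac12s^2d^2(z^2-1)+O(s^4e^{C|z|}).$$
Its average over $d$ is the average of the even part, and is at least $e^{-Cs^2}$. Therefore
$$\Gamma_-=r\,dd'+O(r^2),\qquad\Gamma_+=\tfrac12r^2(d^2-1)(d'^2-1)+O(r^3),$$
uniformly in $d,d'$. This gives the equivalents of $\alpha$ and $\beta$. By Eq.~(\ref{defcI}),
$$2^{-m}\sum_Ic_I^2\le\dE\big[((1+\Gamma_+)^2+\Gamma_-^2)^m\big]\le(1+Cr^2)^m,$$
so that $\zeta_m^2\le(1+Cr^2)^m-1$.

Let $\nu$ be Gaussian. Mehler's formula gives $\Gamma_++\Gamma_-=\sum_{i\ge1}r^iH_i(d)H_i(d')$, where the $H_i$ are the normalized Hermite polynomials. Hence
$$\alpha=r^4/(1-r^4),\qquad\beta=r^2/(1-r^4).$$
The covariance matrix of the $m$ contrasts has eigenvalues $1+(m-1)r$ and $1-r$. Thus, for $mr<1$,
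$$c_I\le\bar c:=\int\ell^2\,d\mu^{\otimes m}=(1-(m-1)^2r^2)^{-1/2}(1-r^2)^{-(m-1)/2}.$$
As the $c_I$ have average at least one, $\zeta_m\le2(\bar c-1)$, which tends to $0$ if $mr\to0$.\eop

\subsection{Recursion over generations}
An \emph{augmented tree} of height $h$ consists of the shape up to generation $h$ and of the contrasts of all the observed cells of $\dT_{h-1}$, even those with missing daughters, after the random exchanges. The data are obtained from the augmented trees of height $n$ by drawing the $W_{(j,k)}$ and $X_{(j,1)}$ and applying Eq.~(\ref{defbar}). This operation is the same under $\dP$ and $\dQ$. It is therefore enough to prove Theorem~\ref{th:low} for augmented trees.

Let $L_h$ denote the likelihood ratio of any number of augmented trees of height $h$. Integrating out one tree under $\dQ$ gives the likelihood ratio of the remaining ones, and $L_h=1$ if $h=0$ or if there is at most one tree. The programmes of the two subtrees of the root are independent. Conditioning on the exchanges at the roots thus gives
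\begin{equation}\label{recL}
L_{h+1}(y_1,\dots,y_m)=2^{-m}\sum_{e\in\{0,1\}^m}\ell\big(((-1)^{e_j}x_j)_j\big)\,L_h\big((y_j^{e_j})_j\big)\,L_h\big((y_j^{1-e_j})_j\big),
\end{equation}
where missing subtrees are omitted from the arguments.

\subsection{Two trees}
For two trees, set $\xi_h=L_h-1$ and $u_h=\dE_\dQ\xi_h^2$. We also view $\xi_h$ as the kernel of a symmetric operator on the square integrable functions of one tree. This operator vanishes on constants.

\begin{lemma}\label{lem:op}
The operator norm of $\xi_h$ is at most $\varrho=\max(\sqrt\alpha,\beta)$.
\end{lemma}
\pf Let $G$ be a centered function of one augmented tree $Y$. Let $x=(x_k)_{k\in\dT_{h-1}}$ be the full array of its contrasts with their true labels, and set $\bar G(x)=\dE[G(Y)|x]$. Then $\bar G$ is centered and $\|\bar G\|_2\le\|G\|_2$. It is invariant under exchanges, because the law of the shape is. The two trees are i.i.d. given the programme, so that
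$$\langle G,\xi_hG\rangle=\dE\big[\dE[\bar G(x)\,|\,(d_k)]^2\big]=\langle\bar G,\ell^{\otimes\dT_{h-1}}\bar G\rangle.$$
Here $\ell=1+\dE[\rho_d^+\otimes\rho_d^+]+\dE[\rho_d^-\otimes\rho_d^-]$ is a positive semi-definite Markov operator on $L^2(\mu)$. Its last two terms have Hilbert--Schmidt norms $\sqrt\alpha$ and $\sqrt\beta$. It thus has an orthonormal eigenbasis made of the constant, of even functions with eigenvalues at most $\sqrt\alpha$, and of odd functions with eigenvalues at most $\sqrt\beta$.

Expand $\bar G$ in the product basis. An element that is a single odd function of some $x_k$ has coefficient zero, since the exchange at $k$ changes its sign. Any other nonconstant element has a nonconstant even factor or two odd factors, so its eigenvalue is at most $\varrho$.\eop

\begin{lemma}\label{lem:pair}
One has $u_0=0$ and
\begin{equation}\label{recu}
u_{h+1}\le\alpha+(1+\alpha+\beta)\Big(p^2u_h+\frac{u_h^2}2\Big)+\frac{1+\alpha-\beta}2\,\varrho^2u_h.
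\end{equation}
If $t<t_c$ or $\gamma>\gamma_c$, then $\max_{h\le n}u_h\le Cr^4(n\wedge r^{-2})$.
\end{lemma}
\pf Let $L^{ii'}=1+\xi_h(y_1^i,y_2^{i'})$ if both subtrees are present, and $L^{ii'}=1$ otherwise. Eq.~(\ref{recL}) reads
\begin{equation}\label{recL2}
L_{h+1}=\tfrac12\,\ell(x_1,x_2)L^{00}L^{11}+\tfrac12\,\ell(x_1,-x_2)L^{01}L^{10}.
\end{equation}
Under $\dQ$, both $L^{00}L^{11}$ and $L^{01}L^{10}$ have second moment $1+2p^2u_h+p_2^2u_h^2$. Now expand $L^{00}L^{01}L^{11}L^{10}$. In a term with one, two or three factors $\xi_h$, some subtree appears exactly once, so the term is centered. Hence this product has mean $1+p_2^2\tr(\xi_h^4)$, where the power is that of the operator. By Lemma~\ref{lem:op}, this is at most $1+\varrho^2u_h$. We obtain
$$1+u_{h+1}\le\tfrac12(1+\alpha+\beta)(1+2p^2u_h+u_h^2)+\tfrac12(1+\alpha-\beta)(1+\varrho^2u_h),$$
which is Eq.~(\ref{recu}).

The right-hand side of Eq.~(\ref{recu}) is increasing in $u_h$. Thus $u_h\le r^2w_h$, where $(r^2w_h)$ solves the recursion with equality. By Lemma~\ref{lem:local}, $\varrho=O(r^2)$ and
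$$w_{h+1}=w_h+r^2\big(f(w_h)+o(1)\big),$$
uniformly for $w_h$ in a bounded set. If $t<t_c$, this is a consistent Euler scheme on an interval where the solution of $w'=f(w)$ is bounded, so $\max_{h\le n}w_h$ is bounded. If $\gamma>\gamma_c$, then $f(\sqrt2\kappa)<0$, and monotonicity gives $w_h\le\sqrt2\kappa$ for all $h$. In both cases the increments are at most $Cr^2$, so that $w_h\le C(1\wedge hr^2)$.\eop

\subsection{From two trees to multiple trees}
For $m$ trees, set $U_h=\dE_\dQ(L_h-1)^2$. The constants in the next lemma depend neither on $m$ nor on $n$.

\begin{lemma}\label{lem:multi}
Set $\epsilon=\zeta_m+\binom m2\max_{h\le n}u_h$. If $\epsilon\le10^{-5}$, then $U_n\le10\epsilon$.
\end{lemma}
\pf One has $U_0=0$. Assume that $U_h\le10\epsilon$ for some $h<n$. Omitting a subtree in Eq.~(\ref{recL}) amounts to integrating it out. By Jensen's inequality, we may therefore bound $U_{h+1}$ as if the divisions of all the roots were complete.

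For $I\subset\{1,\dots,m\}$, let $R_I$ be the operator with kernel $L_h(y_I,y_{I^c})$, which maps functions of the trees in $I^c$ to functions of the trees in $I$. Consider the terms $e$ and $e'$ of Eq.~(\ref{recL}) and set $I=\{j:e_j=e'_j\}$. The mean of their product is
$$c_I\,\dE_\dQ\big[L_h(y_I,y_{I^c})L_h(y'_I,y'_{I^c})L_h(y_I,y'_{I^c})L_h(y'_I,y_{I^c})\big]=c_I\|R_IR_I^*\|_{HS}^2,$$
where $y'$ is an independent copy of $y$. As $\|R_IR_I^*\|_{HS}^2\le(1+U_h)^2\le4$, we get
\begin{equation}\label{recU}
1+U_{h+1}\le4\zeta_m+2^{-m}\sum_I\|R_IR_I^*\|_{HS}^2.
\end{equation}
Let $D$ be the operator with kernel $L_h(y_I,y_{I^c})-1$. The functions $G_I=D1$ and $G_{I^c}=D^*1$ are the centered likelihood ratios of the trees in $I$ and in $I^c$. One has $R_IR_I^*=1\otimes1+1\otimes G_I+G_I\otimes1+DD^*$, whence
\begin{align*}
\|R_IR_I^*\|_{HS}^2&=1+2\|G_I\|_2^2+2\|G_{I^c}\|_2^2+4\langle G_{I^c},D^*G_I\rangle+\|DD^*\|_{HS}^2\\
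&\le1+2\|G_I\|_2^2+2\|G_{I^c}\|_2^2+5U_h^{3/2}.
\end{align*}
Let $L_h-1=\sum_{A\ne\emptyset}\xi_A$ be the Hoeffding decomposition with respect to the $m$ independent trees. Then $\|G_I\|_2^2=\sum_{A\subset I}\|\xi_A\|_2^2$. In addition $\xi_A=0$ if $|A|=1$, and $\|\xi_A\|_2^2=u_h$ if $|A|=2$. Consequently
$$2^{-m}\sum_I\big(2\|G_I\|_2^2+2\|G_{I^c}\|_2^2\big)=\sum_A2^{2-|A|}\|\xi_A\|_2^2\le\frac12\binom m2u_h+\frac12U_h.$$
Eq.~(\ref{recU}) now yields $U_{h+1}\le4\epsilon+U_h/2+5U_h^{3/2}\le9\epsilon+5(10\epsilon)^{3/2}\le10\epsilon$.\eop

\noindent\textit{Proof of Theorem~\ref{th:low}} The assumption on $m$ implies $mr^2\to0$, and also $mr\to0$ if $t>0$. Hence $\zeta_m\to0$ by Lemma~\ref{lem:local}, while $m^2\max_{h\le n}u_h\to0$ by Lemma~\ref{lem:pair}. Lemma~\ref{lem:multi} then gives $\|\dP-\dQ\|_{TV}\le\frac12\sqrt{U_n}\to0$.\eop

\section{Consistency of the tests}
\label{s:apxC}
The statistics are invariant under exchanges, so we compute with the true labels.

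\subsection{Preliminary results: the scores}
Set $b_1=\dE[Z\phi_1(Z)]$ and $b_2=\dE[(Z^2-1)\phi_2(Z)]/\sqrt2$, where $Z$ is classified with its own quantiles. These are the $L^2$ norms of the conditional expectations of $Z$ and $(Z^2-1)/\sqrt2$ given the class. Both tend to $1$ as $B\to\infty$.

\begin{lemma}\label{lem:scores}
Under $\mathbf{H_1}$, let $x,x'$ be the contrasts of one division in two trees, and let $d$ be its programme. With the true quantiles, one has $\dE[\phi_1(x)\phi_2(x')]=0$ and
$$\lambda_1':=\dE[\phi_1(x)\phi_1(x')]\sim b_1^2r,\qquad\lambda_2':=\dE[\phi_2(x)\phi_2(x')]\sim b_2^2\kappa r^2,\qquad\dE\big[\dE[\phi_2(x)|d]^4\big]=O(r^4).$$
\end{lemma}
\pf Set $M_i(z)=\dE\phi_i(z+\sqrt{1-r}\,Z)$. The function $M_1$ is odd and $M_2$ is even. As the scores are bounded, their derivatives up to order four are bounded uniformly in $r\le1/2$. The quantiles of $|x|$ converge to those of $|Z|$, so $M_1'(0)\to b_1$ and $M_2''(0)\to\sqrt2\,b_2$. Taylor's formula and $\dE\phi_2(x)=0$ give
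\begin{align*}
\dE[\phi_1(x)|d]&=\sqrt r\,d\,M_1'(0)+O(r^{3/2}|d|^3),\\
\dE[\phi_2(x)|d]&=\tfrac12r(d^2-1)M_2''(0)+O(r^2(1+d^4)).
\end{align*}
The first expression is odd in $d$ and the second is even. The result follows, since $x$ and $x'$ are i.i.d. given $d$.\eop

\begin{lemma}\label{lem:plug}
Suppose that $nr^2$ is bounded, $m\le r^{-2}$ and $n-n'\to\infty$. Consider the joint law of the shapes and of the classes of the divisions in $\dT_{n'}$. Replacing the true quantiles by the empirical ones changes this law by $o(1)$ in total variation, uniformly over $\mathbf{H_0}$ and under $\mathbf{H_1}$.
\end{lemma}
\pf Let $F$ be the distribution function of the absolute contrasts, and $\wh F$ its empirical version based on the $M=\sum_jN^j_{n-1}$ last complete divisions. By Lemma~\ref{lem:GW}, $M\ge cm2^n$ with probability tending to one. Under $\mathbf{H_1}$, the indicators of $\{|x|\le z\}$ for the same division in two trees have covariance $O(r^2)$ uniformly in $z$, by the expansion used for $\phi_2$. Contrasts of different divisions are independent. Under both hypotheses, given the shapes, one thus has $\Var\wh F(z)\le(1+Cmr^2)/M\le C/M$. By Chebyshev's inequality, the empirical quantiles $\wh c_i$ satisfy
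$$\Delta:=\max_{0<i<B}|F(\wh c_i)-i/B|=O_P\big((m2^n)^{-1/2}\big).$$

Condition on the shapes, on the contrasts of generation $n-1$ and, under $\mathbf{H_1}$, on the programme. The contrasts in $\dT_{n'}$ are then independent. We claim that, for small $\Delta$, the $\chi^2$ divergence between the two laws of each class is at most $C\Delta^2$. Under $\mathbf{H_0}$ this holds because the probabilities are $1/(2B)+O(\Delta)$ and $1/(2B)$.

Under $\mathbf{H_1}$, the density of $|x|$ is bounded below on compact sets, so $|\wh c_i-c_i|\le C\Delta$. Let $\psi$ be the density of $\cN(\sqrt r\,d,1-r)$ and set $E=[-c_{B-1}-1,c_{B-1}+1]$. The probability of a class is at least $c\inf_E\psi$, and it changes by at most $C\Delta\sup_E\psi$. The ratio $(\sup_E\psi)^2/\inf_E\psi$ is at most $C\exp(-rd^2/2+C\sqrt r|d|)$, which is bounded. This proves the claim.

The conditional Kullback--Leibler divergence between the two product laws is therefore at most $Cm2^{n'}\Delta^2=O_P(2^{n'-n})$. Pinsker's inequality concludes the proof.\eop

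The two-tree test only uses classes in $\dT_{n-g}$, and the many-tree test only uses classes in $\dT_{\lfloor n/2\rfloor}$. By Lemma~\ref{lem:plug}, we may work with the true quantiles from now on.

\subsection{Moments of the motifs}
Define $\lambda'_o$ as $\lambda_o$, with $\lambda_1',\lambda_2'$ in place of $\lambda_1,\lambda_2$.

\begin{lemma}\label{lem:orth}
Under both hypotheses, given the shape of $Y_1$, the variables $\Psi_o(Y_1)$ are centered and orthogonal, with variances $\wh P_o(Y_1)$. One has $\dE\wh P_o(Y_1)=P_o$ and $\|\Psi_o(Y_1)\|_4\le C^{|o|}$. Under $\mathbf{H_1}$,
$$\dE[\Psi_o(Y_1)\Psi_o(Y_2)]=P_o^2\lambda_o'.$$
Finally, $\cM_h$ has at most $(3h+1)^{2K}$ elements of size at most $K$.
\end{lemma}
\pf A \emph{pattern} $A$ is a nonempty finite set of divisions, each with a mark $A(k)\in\{1,2\}$. Set $\phi_A=\prod_{k\in A}\phi_{A(k)}(x_k)$. An induction on Table~\ref{tab:motifs} gives
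$$\Psi_o=\sum_{A\in\mathcal A_o}e_A\delta_A\phi_A,\qquad\sum_{A\in\mathcal A_o}e_A^2=1.$$
Here the $e_A$ are constants and $\delta_A$ is an indicator that depends on the shape only and has mean $P_o$. Every $A\in\mathcal A_o$ has $|o|$ elements and satisfies $\prod_{k\in A}\lambda'_{A(k)}=\lambda'_o$. The sets $\mathcal A_o$ are disjoint. Indeed, the last operation in a motif is $\bullet$ if the root has mark $2$ and $-$ if it has mark $1$. If the root is unmarked, it is $+$ or $\vee$ according as one or both subtrees contain marks.

Within one tree, the $\phi_A$ are centered and orthonormal. Under $\mathbf{H_1}$, by Lemma~\ref{lem:scores}, the covariance of $\phi_A$ in one tree and $\phi_{A'}$ in another is $\prod_{k\in A}\lambda'_{A(k)}$ if $A=A'$, and zero otherwise. As the shapes are independent, this gives the statements on first and second moments.

For the fourth moment we use the hypercontractive inequality, see \citet[Chapter~10]{OD14}. It states that if $G$ is a sum of functions, each depending on at most $i$ members of a family of independent uniform variables on $2B$ points, then $\|G\|_4\le C^i\|G\|_2$, where $C$ depends only on $B$. We apply it given the shape, noting that $\wh P_o\le1$.

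A motif of size at most $K$ is an expression with at most $2K$ symbols $\bullet$, $-$ or $\vee$, each followed by fewer than $h$ applications of $+$. Writing it in postfix notation gives the last bound.\eop

The next lemma shows that the explosion is already visible on small motifs. Set
$$v_h(i)=\sum_{o\in\cM_h,\ |o|\le i}P_o^2\lambda_o^2,$$
which is nondecreasing in $h$ and $i$. Let $t_\theta$ be the explosion time of
\begin{equation}\label{odetheta}
w'=\theta\kappa^2+(\theta-2\gamma)w+w^2/2,\qquad w(0)=0.
\end{equation}
If $\gamma<\gamma_c$, then $t_\theta\to t_c$ as $\theta\to1$, by dominated convergence.

\begin{lemma}\label{lem:growth}
If $t_\theta<t<\infty$, then $v_{n-2g}(K)\ge1/r$ for small enough $r$.
\end{lemma}
\pf Choose $t_1$ and $\epsilon>0$ such that $t_\theta<t_1<t_1+\epsilon<t$, and set $h_0=\lfloor t_1/r^2\rfloor$.

We first consider motifs of fixed size. Set $a_{h,i}=r^{-2}(v_h(i)-v_h(i-1))$ for $i\ge1$, and $a_{h,0}=0$. Table~\ref{tab:motifs} gives
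$$a_{h+1,i}\ge p^2a_{h,i}+p_2^2r^2\Big(\theta\kappa^2\mathbf 1_{\{i=1\}}+\theta a_{h,i-1}+\frac12\sum_{i'+i''=i}a_{h,i'}a_{h,i''}\Big).$$
The right-hand side is nondecreasing in the $a_{h,\cdot}$. With equality, this is a consistent Euler scheme for the triangular system
$$w_i'=-2\gamma w_i+\theta\kappa^2\mathbf 1_{\{i=1\}}+\theta w_{i-1}+\frac12\sum_{i'+i''=i}w_{i'}w_{i''},\qquad w_i(0)=0,\qquad w_0\equiv0.$$
Each equation is linear given the previous ones, so the solution is global, and $\liminf a_{h_0,i}\ge w_i(t_1)$ for each $i$. The functions $s\mapsto e^{2\gamma s}w_i(s)$ are nonnegative and nondecreasing. If $\sum_iw_i(t_1)$ were finite, $\sum_iw_i$ would be bounded on $[0,t_1]$. By monotone convergence in the integrated equations, it would solve Eq.~(\ref{odetheta}) there, contradicting $t_1>t_\theta$. Hence
\begin{equation}\label{seed}
\lim_{K_0\to\infty}\liminf_{r\to0}\ r^{-2}v_{h_0}(K_0)=\infty.
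\end{equation}

We then let the size double repeatedly. Keeping only the operations $+$ and $\vee$, one has $v_{h+1}(2i)\ge p^2v_h(2i)+p_2^2v_h(i)^2/2$. For $l\le\epsilon/r^2$, iteration yields
$$v_{h+l}(2i)\ge\tfrac12\,l\,p^{2l}p_2^2\,v_h(i)^2\ge c\,l\,v_h(i)^2.$$
Let $j_*$ be the first integer such that $2^{j_*}\ge3\log(1/r)$. For $1\le j\le j_*$, set $h_j=h_{j-1}+\lfloor\epsilon2^{-j}/r^2\rfloor$, and for $0\le j\le j_*$ set $z_j=r^{-2}v_{h_j}(2^jK_0)$. There is a constant $c'\in(0,1]$, independent of $K_0$, such that $z_j\ge c'2^{-j}z_{j-1}^2$. Equivalently,
$$c'2^{-j-2}z_j\ge\big(c'2^{-j-1}z_{j-1}\big)^2.$$
By Eq.~(\ref{seed}), we can fix $K_0$ so that $c'z_0/4\ge e$ for small $r$. Then $z_{j_*}\ge\exp(2^{j_*})\ge r^{-3}$. For small $r$, one has $h_{j_*}\le n-2g$ and $2^{j_*}K_0\le K$, which ends the proof.\eop

\subsection{The two-tree test}
\noindent\textit{Proof of Theorem~\ref{th:up}, first part} Choose $\theta$ such that $t_\theta<t$, and then $B$ such that $b_1^2$ and $b_2^2$ exceed $\sqrt\theta$. For small $r$, Lemmas~\ref{lem:scores} and \ref{lem:growth} give $\lambda_o'\ge\lambda_o$ for every motif, and $v:=v_{n-2g}(K)\ge1/r$.

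Under $\mathbf{H_0}$, the contrasts of the two trees are independent. By Lemma~\ref{lem:orth}, the second moment of $S$ given the shapes is $V$. The level is thus at most $r^{1/2}$.

Under $\mathbf{H_1}$, for $k\in\dG_g$, let $Y_j^k$ be the subtree issued from $(j,k)$, drawn as if this cell were observed. The pairs $(Y_1^k,Y_2^k)$ are i.i.d. and independent of the shapes up to generation $g$. One has
$$S=2^{-g}\sum_{k,k'\in\dG_g}\delta_{(1,k)}\delta_{(2,k')}F_{k,k'},\qquad F_{k,k'}=\sum_{o\in\cM}\lambda_o\Psi_o(Y_1^k)\Psi_o(Y_2^{k'}).$$
We apply Lemma~\ref{lem:orth}. If $k\ne k'$, then $F_{k,k'}$ is centered with variance $v$. If $k=k'$, its mean is $\sum_o\lambda_o\lambda_o'P_o^2\ge v$ and, as $\lambda_o\le1$,
$$\|F_{k,k}\|_2\le\sum_{o\in\cM}\|\Psi_o(Y_1^k)\|_4^2\le\big(C(3n+1)\big)^{2K}=\exp\big(O(\log^3(1/r))\big).$$
Moreover $F_{k,k'}$ and $F_{l,l'}$ are uncorrelated unless $\{k,k'\}=\{l,l'\}$. Indeed, in all the other cases they are either independent, or some index occurs exactly once and can be integrated out. Given the shapes up to generation $g$, the variance of $S$ is therefore at most
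$$2v+2^{-g}\|F_{k,k}\|_2^2=2v+o(1),$$
because $g\ge1/r$. The conditional mean of $S$ is at least $v\,2^{-g}\sum_k\delta_{(1,k)}\delta_{(2,k)}$. The factor of $v$ is at most one and has mean $p^{2g}\to1$, so it tends to one in probability. Hence $S\ge v/2$ with probability tending to one.

Finally $\dE V=p^{2g}v$, so $V\le r^{-1/4}v$ with probability tending to one. On both events, $S/\sqrt V\ge\frac12r^{1/8}\sqrt v\ge\frac12r^{-3/8}$, and the test rejects for small $r$.\eop

\subsection{The many-tree test}
\noindent\textit{Proof of Theorem~\ref{th:up}, second part} After the reduction of $m$ and $n$, one still has $J\to\infty$, because $n\to\infty$. We work given the shapes, under either hypothesis. The terms of $S'$ associated with different generations are independent. Fix $g$, and set
$$z_{j,k}=\delta_{(j,2k)}\delta_{(j,2k+1)}\phi_2(x_{(j,k)}),\qquad A_j=\Psi_{\bullet^{(g)}}(Y_j)=2^{-g/2}\sum_{k\in\dG_g}z_{j,k}.$$
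The term of generation $g$ is $(\sum_jA_j)^2-\sum_jA_j^2$, and $\dE A_j^4\le C$.

The sums $\sum_jz_{j,k}$, $k\in\dG_g$, are independent and centered. Conditioning on $d_k$ and using Lemma~\ref{lem:scores}, we see that their fourth moments are at most $C(m^2+m^4r^4)\le Cm^2$. It follows that $\dE(\sum_jA_j)^4\le Cm^2$. The conditional variance of $S'$ is thus at most $Cm^2n$.

The conditional mean of $S'$ is zero under $\mathbf{H_0}$. Under $\mathbf{H_1}$, it equals $\lambda_2'\sum_{g<n/2}2^{-g}\sum_{j\ne l}N_g^{jl}$. By Lemmas~\ref{lem:GW} and \ref{lem:scores}, this exceeds $cr^2m^2n=cJm\sqrt n$ with probability tending to one. Chebyshev's inequality shows that both errors of the test tend to zero.\eop

\section{Matching of the cells}
\label{s:apxD}
\noindent\textit{Proof of Theorem~\ref{th:match}, first part} Let $\Lambda_h$ be the likelihood ratio of two unlabelled trees of height $h$ when only the shapes and the contrasts of complete divisions are kept. It can be computed from the data. It satisfies Eq.~(\ref{recL2}), with $\ell$ replaced by $1$ unless both root divisions are complete. Set
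$$h_0=\lceil(t_c+\epsilon/2)/r^2\rceil,\qquad i=\lceil2\log_2n\rceil,\qquad h=h_0+i,$$
so that $h\le(t_c+\epsilon)/r^2$ for small $r$. We select a pair of cells of the same generation and of height at least $h$ if $\Lambda_h>8^n$ on their subtrees.

If the labels differ, the two subtrees have independent shapes and contrasts, so $\Lambda_h$ has mean one. There are at most $2\cdot4^n$ such pairs. By Markov's inequality, the probability of selecting one of them is at most $2^{1-n}$.

Suppose now that the labels agree. The two-tree test uses only the data on which $\Lambda_{h_0}$ is based. By Theorem~\ref{th:up}, the two laws of these data become singular, so that their Hellinger affinity
$$\omega=\dE_\dQ\Lambda_{h_0}^{1/2}=\dE_\dP\Lambda_{h_0}^{-1/2}$$
tends to zero. In the first $i$ generations, keep only the term of Eq.~(\ref{recL2}) that corresponds to the true labels. This gives
$$\Lambda_h\ge2^{-2^i}\prod_k\ell(x_{(1,k)},x_{(2,k)})\prod_{k'}\Lambda_{h_0}(Y_1^{k'},Y_2^{k'}).$$
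Labels are relative to the subtrees, $k$ runs over the divisions of $\dT_{i-1}$ that are complete in both, and $k'$ runs over the cells of $\dG_i$ observed in both. Given the shapes up to generation $i$, the factors are independent, and $\dE_\dP\ell^{-1/2}\le1$. As $p^{2i}\to1$, there are at least $2^{i-1}$ cells $k'$ with probability tending to one. On this event, the conditional probability that $\Lambda_h\le8^n$ is at most
$$8^{n/2}\,2^{2^{i-1}}\omega^{2^{i-1}}\le8^{n/2}(2\omega)^{n^2/2},$$
which tends to zero.\eop

\noindent\textit{Proof of Theorem~\ref{th:match}, second part} Let $h$ be the height of $k$, and reveal in addition the two augmented subtrees issued from $k$. The rest of the information is generated from them and from variables independent of these subtrees and of the matching. The two matchings of the daughters are equally likely. Given the matching, the density of the subtrees with respect to $\dQ$, conditioned on complete root divisions, is $\ell(x_1,x_2)L^{00}L^{11}$ or $\ell(x_1,-x_2)L^{01}L^{10}$. Each has second moment $(1+\alpha+\beta)(1+u_{h-1})^2$, which tends to one by Lemmas~\ref{lem:local} and \ref{lem:pair}. The total variation distance between the two conditional laws thus tends to zero.\eop

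\end{document}
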